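\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eK}{\varepsilon_{\mathrm{KDE}}}
\newcommand{\eR}{\varepsilon_{\mathrm{RKS}}}
\newcommand{\eL}{\varepsilon_{\lambda}}
\newcommand{\eT}{\varepsilon_{\mathrm{tail}}}
\newcommand{\eI}{\varepsilon_{\mathrm{int}}}
\newcommand{\ut}{u_{\mathrm{tail}}}
\newcommand{\Sper}{\Sigma_{\mathrm{per}}}

\title{A Simple Error Analysis for Approximate Kernel Embeddings\\ of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
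Random features make it practical to learn from large collections of distributions with kernels built on the total variation, Hellinger, and Jensen-Shannon distances.
Sutherland, Oliva, P\'oczos, and Schneider proved an error bound for such features by tracking the smoothness of each randomly drawn feature function.
This work gives a simpler proof, which averages over the feature function first.
Truncation error then becomes a bias, controlled by the distance from a density to its own translate, and what remains is three sample means.
The resulting bound needs no positive lower bound on the densities and no union bound over features.
It implies the original theorem, once one constant that we show to be incorrect is repaired.
\end{abstract}

\section{Introduction}

In many learning problems, each instance is a set of samples from its own distribution.
Kernels based on information theoretic distances suit such data well, but evaluating them on all pairs of instances is expensive.
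\citet{sops} removed this cost by mapping each sample set to a finite vector, so that dot products approximate the kernel.
Their main theorem bounds the probability that the approximation is poor.

Most of their proof concerns the Fourier expansions of $M$ random functions, essentially $\hat p^{\,1/2+\ii\lambda_j}$ for a density estimate $\hat p$.
These functions become rough when $\lambda_j$ is large or $\hat p$ is small.
The proof therefore computes a H\"older constant for each one, converts it to a Sobolev norm using a lemma of \citet{kkpw}, and takes a union bound over the events that some $\lambda_j$ is large.
A second union bound, over all retained coefficients, handles numerical integration.

This work avoids all of those steps.
The Fourier tail of a function is bounded by how far the function moves under a small translation.
Translating the feature function is the same as translating the density, and after averaging over $\lambda$ the squared movement is exactly the divergence between the density and its translate.
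That divergence is at most a multiple of the $L_1$ distance, by the same inequality that handles density estimation.
We never need to know how smooth an individual feature function is, and the only tools required are Parseval's identity and the bounded differences inequality.

\section{Related Work}

We draw on work about explicit kernel embeddings and on two classical techniques from analysis and probability.

\paragraph{Approximate embeddings}
The closest work is \citet{sops}; the embedding also appears in the thesis of \citet{thesis}.
We know of no other proof of their bound.
We keep their outer reduction from kernel values to distances and their treatment of density estimation, and we apply Hoeffding's inequality to the $\lambda_j$ as they do, though to a different variable.
Their construction combines the random kitchen sink (RKS) features of \citet{rr07}, the representation of \citet{fuglede}, and the basis projections of \citet{oliva}.
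For histograms, \citet{vz} built features from the same representation, and \citet{akmvv} gave guarantees for quantized and sampled versions.
No basis truncation arises in that discrete setting.

\paragraph{Fourier tails and concentration}
Bounding Fourier tails through translations goes back to \citet{bernstein}; see \citet{gioev} and \citet{gt} for general estimates.
Applying bounded differences to the norm of a vector mean is also standard, and was used for random features by \citet{rr08}.
Our contribution is to apply the translation argument after averaging over $\lambda$, and to show that this suffices for the whole bound.

\section{Embedding Information Theoretic Kernels}

We recall the construction of \citet{sops}.
Its target is the kernel
\[
K(p,q)=r_\sigma\big(d(p,q)\big),\qquad r_\sigma(y)=\exp\big(-y^2/(2\sigma^2)\big),
\]
where $p,q$ are densities on $[0,1]^\ell$.
We identify this cube with the torus.

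\subsection{Homogeneous Density Distances}

The distances have the form $d^2(p,q)=\int\kappa(p(x),q(x))\ud x$, with $\kappa$ from Table~\ref{tab}.
By \citet{fuglede}, each such $\kappa$ has a finite measure $\mu$ on $[0,\infty)$ with
\[
\kappa(v,w)=\int\big\lvert v^{1/2+\ii\lambda}-w^{1/2+\ii\lambda}\big\rvert^2\ud\mu(\lambda)\qquad(v,w\ge0).
\]
Its total mass is $Z=\kappa(1,0)\le\frac12$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
Name & $\kappa(v,w)$ & $Z$\\ \hline
Jensen-Shannon & $\frac v2\log\frac{2v}{v+w}+\frac w2\log\frac{2w}{v+w}$ & $\frac12\log2$\\[2pt]
Squared Hellinger & $\frac12(\sqrt v-\sqrt w)^2$ & $\frac12$\\[2pt]
Total variation & $\frac12\abs{v-w}$ & $\frac12$
\end{tabular}
\caption{The three distances covered by the analysis of \citet{sops}. Total variation carries the factor $\frac12$, as it does in their measure $\mu$ and in their proof.}
\label{tab}
\end{table}

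Let $g_\lambda(v)=\sqrt Z\,c_\lambda(v^{1/2+\ii\lambda}-1)$, where $c_\lambda=(-\frac12+\ii\lambda)/(\frac12+\ii\lambda)$ has modulus one.
We view $g_\lambda(v)$ as a vector in $\R^2$.
For $\lambda\sim\mu/Z$ and any nonnegative integrable $p,q$,
\begin{equation}\label{iso}
d^2(p,q)=\E_\lambda\norm{g_\lambda\circ p-g_\lambda\circ q}_2^2 .
\end{equation}
In particular, $d$ satisfies the triangle inequality.

\subsection{Finite Sample Estimates}

Let $a_\alpha(f)=\int e^{-2\pi\ii\alpha\tp x}f(x)\ud x$, taken componentwise, and let $V=\{\alpha\in\Z^\ell:\sum_j\abs{\alpha_j}^{2s}\le t\}$ with $t>0$.
The features are computed in four stages, with independent randomness at each stage:
\begin{enumerate}
\item From $n$ samples of $p$, form a kernel density estimate $\tilde p$ on the torus, so that $\int\tilde p=1$. Clip its values to an interval $[\rho_*,\rho^*]$ to get $\hat p$.
\item Draw $\lambda_1,\dots,\lambda_M$ i.i.d.\ from $\mu/Z$, and set $A(\hat p)=M^{-1/2}\big(a_\alpha(g_{\lambda_j}\circ\hat p)\big)_{j\le M,\,\alpha\in V}$.
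\item Replace each integral $a_\alpha$ by an average over i.i.d.\ uniform points $u_1,\dots,u_{n_e}$, giving $\hat A(\hat p)$.
\item Draw $\omega_1,\dots,\omega_{D/2}$ i.i.d.\ from $\N(0,\sigma^{-2}I)$, and output $z(\hat A(\hat p))$, where $z(y)=\sqrt{2/D}\,(\sin\omega_k\tp y,\cos\omega_k\tp y)_{k\le D/2}$.
\end{enumerate}
The entries at $\alpha$ and $-\alpha$ are conjugate, so $A$ and $\hat A$ take values in a real Euclidean space of dimension $2M\abs V$.

\section{Theory}

Fix two densities $p$ and $q$.
The quantity of interest is
\[
\mathcal E=\big\lvert K(p,q)-z(\hat A(\hat p))\tp z(\hat A(\hat q))\big\rvert .
\]

We work under the assumptions of \citet{sops}.
The densities lie in the periodic H\"older class $\Sper(\beta,L_\beta)$ and take values in $[\rho_*,\rho^*]$.
With probability at least $1-\delta$, both $\hat p$ and $\hat q$ lie in $\Sper(\hat\gamma,\widehat L)$.
The exponent defining $V$ satisfies $0<s<\hat\gamma$ and, as in the setup of their proof, $s\le1$.
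Their statement expresses the accuracy of density estimation through a function $C^{-1}$, obtained from \citet{gg}, whose defining property is
\begin{equation}\label{kde}
\Pr\Big(\norm{\tilde p-p}_\infty>\sqrt{y\log n}\;n^{-\beta/(2\beta+\ell)}\Big)\le C^{-1}(y)\qquad(y>0),
\end{equation}
and likewise for $q$.
Any function with this property will do below.
All tolerances $\varepsilon_\bullet$ are positive, and we abbreviate
\[
P_0=2\exp\Big(-\frac{D\eR^2}{4}\Big)+2\exp\Big(-\frac{M\eL^4}{8Z^2}\Big)+\delta+2C^{-1}\Big(\frac{\eK^4\,n^{2\beta/(2\beta+\ell)}}{4\log n}\Big).
\]

Our bound involves a deterministic bias $b=4Z\widehat L\sqrt{\ell/t}$.
Whenever $\eR+\frac1{\sigma\sqrt e}\big(\eK+\sqrt{\eL^2+b}+\eI\big)\le\varepsilon$, we have
\begin{equation}\label{new}
\Pr(\mathcal E\ge\varepsilon)\le P_0+2\exp\Big(-\frac{n_e\,\eI^2}{16Z\abs V(\sqrt{\rho^*}+1)^2}\Big).
\end{equation}

This implies the theorem of \citet{sops}: whenever $\eR+\frac1{\sigma\sqrt e}(\eK+\eL+\eT+\eI)\le\varepsilon$,
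\begin{multline}\label{old}
\Pr(\mathcal E\ge\varepsilon)\le P_0+2M\Big(1-\frac{\mu([0,\ut))}{Z}\Big)\\
+8M\abs V\exp\Bigg(-\frac{n_e}2\bigg(\frac{\sqrt{1+\eI^2/(8\abs VZ)}-1}{\sqrt{\rho^*}+1}\bigg)^2\Bigg),
\end{multline}
where
\[
\ut^2=\max\Big(0,\ \frac{\rho_*t}{8M\ell\widehat L^2}\,(1-4^{s-\hat\gamma})\,\eT^2-\frac14\Big).
\]

Display \eqref{old} differs from the printed one in two places.
First, the printed tail term omits the division by $Z$.
It is then at least $M$, so the printed inequality holds trivially.
We prove the smaller, normalized term that their appendix derives.
Second, the printed RKS term is $2\exp(-D\eR^2)$.
The Hoeffding argument behind it gives $2\exp(-D\eR^2/4)$, and Appendix~\ref{limits} shows that \eqref{old} is false with the printed exponent.

In \eqref{new}, the tail of $\mu$ plays no role, $\rho_*$ may be zero, and the cutoff $t$ need not grow with $M$.
For example, consider total variation with $\ell$, $\widehat L$, $\rho_*$, and the confidence level fixed.
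To make the $\lambda$ and truncation errors of order $\eta$, \eqref{old} asks for $t$ of order $\eta^{-14}$, while \eqref{new} asks for order $\eta^{-4}$.

Both bounds are proved in the appendix.

\section{Discussion}

This work shows that truncation error in these embeddings is most easily handled on average over $\lambda$, where it can be measured by the divergence itself.
Doing so removes the Sobolev machinery from the analysis and strengthens its conclusion.
Like the original theorem, the result concerns one fixed pair of densities.
It uses at most first-order smoothness of the estimates to control truncation, and faster rates under stronger assumptions are not addressed here.

\appendix
\section{Appendices}

\subsection{Proofs}\label{proofs}

We prove \eqref{new} and then deduce \eqref{old}.

\paragraph{Setup}
The class $\Sper(\gamma,L)$ consists of the periodic functions whose partial derivatives of order $m$ are H\"older with exponent $\gamma-m$ and constant $L$, where $m$ is the largest integer strictly below $\gamma$.
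In this subsection we take $\hat\gamma\le1$ and $\int(\hat p+\hat q)\le2$, two conditions that the original proof uses tacitly.
Appendix~\ref{cases} removes both.

We use the bounded differences inequality \citep{mcd}.
If $W$ is a function of $m$ independent variables, and changing any one of them changes $W$ by at most $R/m$, then
\begin{equation}\label{bd}
\Pr(W-\E W\ge y)\le\exp(-2my^2/R^2)\qquad(y\ge0).
\end{equation}
For a mean of variables in an interval of length $R$, this is Hoeffding's inequality.

Each $\kappa(v,\cdot)$ in Table~\ref{tab} is convex, equals $Zv$ at $0$, and vanishes at $v$.
Hence $\kappa(v,w)\le Z(v-w)$ for $0\le w\le v$.
By symmetry we obtain the familiar comparison \citep[cf.][]{lin}
\begin{equation}\label{l1}
d^2(f,f')\le Z\norm{f-f'}_1\qquad\text{for all integrable }f,f'\ge0 .
\end{equation}

\paragraph{Decomposition}
Write $\Delta=A(\hat p)-A(\hat q)$ and $\hat\Delta=\hat A(\hat p)-\hat A(\hat q)$.
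Since $\abs{r_\sigma'}\le1/(\sigma\sqrt e)$,
\begin{multline}\label{dec}
\mathcal E\le\Big\lvert r_\sigma(\norm{\hat\Delta})-\frac2D\sum_{k=1}^{D/2}\cos(\omega_k\tp\hat\Delta)\Big\rvert\\
+\frac1{\sigma\sqrt e}\Big(\big\lvert d(p,q)-d(\hat p,\hat q)\big\rvert+\big\lvert d(\hat p,\hat q)-\norm\Delta\big\rvert+\norm{\Delta-\hat\Delta}\Big).
\end{multline}
Each term corresponds to one stage of the algorithm, and we bound it conditionally on the earlier stages.
The cosines lie in $[-1,1]$ and have mean $r_\sigma(\norm{\hat\Delta})$.
By \eqref{bd}, the first term is less than $\eR$ except with probability $2\exp(-D\eR^2/4)$.

\paragraph{Estimation error}
Outside an event whose probability is at most the last two terms of $P_0$, both estimates lie in $\Sper(\hat\gamma,\widehat L)$ and, by \eqref{kde}, $\norm{\tilde p-p}_\infty,\norm{\tilde q-q}_\infty\le\eK^2/2$.
Fix such samples.
Clipping does not increase these errors, so \eqref{l1} and $2Z\le1$ give
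\begin{equation}\label{est}
\big\lvert d(p,q)-d(\hat p,\hat q)\big\rvert\le d(p,\hat p)+d(q,\hat q)\le\sqrt{\norm{p-\hat p}_1+\norm{q-\hat q}_1}\le\eK .
\end{equation}

\paragraph{Tail truncation bias}
Put $f_\lambda=g_\lambda\circ\hat p-g_\lambda\circ\hat q$.
We claim that
\begin{equation}\label{bias}
\E_\lambda\sum_{\alpha\notin V}\norm{a_\alpha(f_\lambda)}^2\le b .
\end{equation}
Let $\gamma=\min(\hat\gamma,1)$, and write $f^h=f(\cdot+h)$.
Draw $h\sim\N(0,\tau^2I_\ell)$, with $\tau$ chosen so that $(\ell\tau^2)^\gamma=\ell/t$.
The H\"older condition and Jensen's inequality give
\begin{equation}\label{shift}
\E_h\norm{\hat p^h-\hat p}_1\le\widehat L(\ell\tau^2)^{\gamma/2}=\widehat L\sqrt{\ell/t},
\end{equation}
and the same holds for $\hat q$.
If $\alpha\notin V$, then since the $\alpha_j$ are integers and $s\le\gamma\le1$,
\[
\frac t\ell<\frac1\ell\sum_j\abs{\alpha_j}^{2\gamma}\le\Big(\frac{\norm\alpha^2}\ell\Big)^\gamma,
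\qquad\text{so}\qquad\tau^2\norm\alpha^2>1 .
\]
Translation multiplies $a_\alpha$ by $e^{2\pi\ii\alpha\tp h}$, so Parseval's identity yields
\[
\E_h\norm{f_\lambda^h-f_\lambda}_2^2=\sum_\alpha\big(2-2e^{-2\pi^2\tau^2\norm\alpha^2}\big)\norm{a_\alpha(f_\lambda)}^2\ge\sum_{\alpha\notin V}\norm{a_\alpha(f_\lambda)}^2 .
\]
On the other hand, $(g_\lambda\circ\hat p)^h=g_\lambda\circ\hat p^h$.
For each $h$, \eqref{iso} and \eqref{l1} therefore give
\[
\E_\lambda\norm{f_\lambda^h-f_\lambda}_2^2\le2d^2(\hat p^h,\hat p)+2d^2(\hat q^h,\hat q)\le2Z\big(\norm{\hat p^h-\hat p}_1+\norm{\hat q^h-\hat q}_1\big).
\]
Averaging over $h$ and using \eqref{shift} proves \eqref{bias}.

\paragraph{$\lambda$ approximation}
The quantity $\norm\Delta^2$ is the mean of the $M$ independent variables $X_j=\sum_{\alpha\in V}\norm{a_\alpha(f_{\lambda_j})}^2$, and
\begin{equation}\label{range}
0\le X_j\le\norm{f_{\lambda_j}}_2^2\le Z\int\big(\sqrt{\hat p}+\sqrt{\hat q}\big)^2\le2Z\int(\hat p+\hat q)\le4Z .
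\end{equation}
By \eqref{iso}, Parseval's identity, and \eqref{bias}, $\E X_j$ is within $b$ of $d^2(\hat p,\hat q)$.
By \eqref{bd}, $\norm\Delta^2$ is within $\eL^2$ of $\E X_j$ except with probability $2\exp(-M\eL^4/(8Z^2))$.
Since $\abs{v-w}^2\le\abs{v^2-w^2}$ for $v,w\ge0$, we then have
\begin{equation}\label{lam}
\big\lvert d(\hat p,\hat q)-\norm\Delta\big\rvert\le\sqrt{\eL^2+b}.
\end{equation}

\paragraph{Numerical integration error}
The vector $\hat\Delta$ is an average of $n_e$ i.i.d.\ vectors with mean $\Delta$, whether or not $\hat p$ and $\hat q$ share their integration points.
As $\norm{g_\lambda(v)}\le\sqrt Z(\sqrt v+1)$, these vectors have norm at most $B=2\sqrt{Z\abs V}\,(\sqrt{\rho^*}+1)$.
Let $W=\norm{\hat\Delta-\Delta}$.
Then $\E W\le(\E W^2)^{1/2}\le B/\sqrt{n_e}$, and changing one vector changes $W$ by at most $2B/n_e$.
If $w=\eI\sqrt{n_e}/B$ is at least $1$, then \eqref{bd} and $(w-1)^2\ge w^2/2-1$ give
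\[
\Pr(W\ge\eI)\le e^{-(w-1)^2/2}\le2e^{-w^2/4}.
\]
If $w<1$, the right side exceeds $1$.
In either case the probability is at most $2e^{-w^2/4}$, which is the last term of \eqref{new}.

\paragraph{Final bound}
Adding the failure probabilities of the four terms in \eqref{dec} proves \eqref{new}.

To deduce \eqref{old}, we may assume that its right side is below $1$.
Its tail term then forces $\ut>0$.
Since $\rho_*\le1$, this gives $\widehat L\sqrt{\ell/t}\le\eT/\sqrt{2M}$.
Its $\lambda$ term forces $M\eL^4>8Z^2\log2>4Z^2$, so $\eL>(2Z/\sqrt M)^{1/2}\ge2Z/\sqrt M$.
Hence
\[
b\le\frac{4Z\eT}{\sqrt{2M}}\le2\eL\eT,\qquad\text{and so}\qquad\sqrt{\eL^2+b}\le\eL+\eT .
\]
Thus \eqref{new} applies with the given tolerances.
Its last term is at most the last term of \eqref{old}, because $(\sqrt{1+y}-1)^2\le y$ for $y=\eI^2/(8\abs VZ)$.
This proves \eqref{old}. \hfill$\square$

\subsection{Smoother and Unnormalized Estimates}\label{cases}

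\paragraph{The case $\hat\gamma>1$}
Only \eqref{shift}, now with $\gamma=1$, needs checking.
Let $m\ge1$ be the largest integer strictly below $\hat\gamma$.
On any line parallel to the $j$th axis, Rolle's theorem gives each of $\partial_j\hat p,\dots,\partial_j^m\hat p$ a zero in every period.
The H\"older condition thus gives $\abs{\partial_j^m\hat p}\le\widehat L$, and integrating repeatedly from these zeros gives $\abs{\partial_j\hat p}\le\widehat L$.
Therefore
\[
\E_h\norm{\hat p^h-\hat p}_1\le\int\E_h\abs{h\tp\nabla\hat p}\le\tau\sqrt\ell\,\widehat L,
\]
as required.

\paragraph{The case $\int(\hat p+\hat q)>2$}
Clipping may add mass, so write $\int(\hat p+\hat q)=2+2c$ with $c>0$, and put $\eta=\sqrt{\eL^2+b}$.
The mass entered only through \eqref{range}.
It suffices to show that the combined conclusion of \eqref{est} and \eqref{lam}, namely $\abs{d(p,q)-\norm\Delta}\le\eK+\eta$, holds with the same probability.

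Since $p$ takes values in $[\rho_*,\rho^*]$ and $\int\tilde p=1$,
\[
\norm{\hat p-p}_1+\int\hat p-1=2\int(\hat p-p)_+\le2\int(\tilde p-p)_+=\norm{\tilde p-p}_1,
\]
and likewise for $q$.
So $2c\le\eK^2$, and the bound in \eqref{est} improves to $\sqrt{\eK^2-2c}\le\eK-c/\eK$.
The range in \eqref{range} grows by a factor $1+c$, so the bound in \eqref{lam} becomes $\eta\sqrt{1+c}\le\eta+c\eta/2$.
If $\eta\eK\le2$, these two bounds sum to at most $\eK+\eta$.
Otherwise $(\eK+\eta)^2>\eK^2+4\ge4Z(1+c)$.
The last quantity bounds both $d^2(p,q)$ and $\norm\Delta^2$, so the conclusion is immediate. \hfill$\square$

\subsection{Limits of the Statement}\label{limits}

The following examples are not used in the proof.
Both use the Hellinger distance, for which the tail term of \eqref{old} vanishes once $\ut>0$.

\paragraph{The printed RKS exponent fails}
Take smooth positive $p\ne q$, and choose $\sigma$ so small that $v=(1-K(p,q)^2)^2>\frac12$.
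Use a Lipschitz smoothing kernel, so that for each $n$ we may take $\delta=0$, $\hat\gamma=1$, and a finite $\widehat L$.
Let $n$, $M$, $t$, and $n_e$ tend to infinity, each fast enough relative to its predecessors, while $\eK$, $\eL$, $\eT$, and $\eI$ tend to zero slowly.
Every term of \eqref{old} except the RKS term then tends to zero, and $\norm{\hat\Delta}\to d(p,q)$ in probability.

With the printed exponent, \eqref{old} would therefore imply
\[
\Pr\Big(\Big\lvert\frac2D\sum_{k=1}^{D/2}\cos\xi_k-K(p,q)\Big\rvert>y\Big)\le2e^{-Dy^2}
\]
for all even $D$ and all $y>0$, where the $\xi_k$ are i.i.d.\ $\N(0,d^2(p,q)/\sigma^2)$.
Each cosine has variance $v/2$.
Taking $y=w/\sqrt D$ and $D\to\infty$ gives $\Pr(\abs{\N(0,v)}>w)\le2e^{-w^2}$ for every $w>0$.
This is false for large $w$, since $v>\frac12$.

\paragraph{The restriction on $s$}
Without an upper limit on $s$, \eqref{old} fails even for exactly known densities, where the $\delta$ and $C^{-1}$ terms vanish.
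Take $\ell=1$, $\hat q=q=1$, and $\hat p=p=1+\frac12\cos2\pi x$.
For an integer $k\ge2$, let $\hat\gamma=k$, $\widehat L=(2\pi)^k$, $s=k-1$, and $t=7^{2s}$.
Then $V=\{-7,\dots,7\}$ for every $k$, while $t/\widehat L^2\to\infty$ as $k\to\infty$.
So for any fixed tolerances, the right side of \eqref{old} tends to zero as $M,n_e,D\to\infty$ with $k$ growing fast enough.
But $\sqrt p$ is not a trigonometric polynomial, so $\norm\Delta$ is a constant strictly below $d(p,q)$.
Hence $\mathcal E$ converges in probability to a positive constant, contradicting \eqref{old} for small $\varepsilon$.

\end{document}
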